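# Tight Bounds on Describing the Value Function Set in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a semi-algebraic description of the feasible value functions of a partially observable Markov decision process (POMDP) must be under memoryless stochastic policies. For $n$ states and $k$ observations, the description of Anderson and Montúfar (2026) has a number of pieces exponential in $k$. For fixed numbers of states and actions, we give a determinantal description of every POMDP by $O(k^{2n-2})$ sign conditions of degree at most $n$. Both the degree and the exponent are optimal. With three or more actions, there is an open set of POMDPs whose value function sets are bounded by $\Omega(k^{2n-2})$ distinct irreducible hypersurfaces of degree $n$, and every description must involve all of them. With two actions the optimal exponent is $n-1$, and for $k\ge n$ the generic number of bounding hypersurfaces is exactly $2\binom{k}{n-1}$.

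## 1. Introduction

A Markov decision process (MDP) models an agent who observes the state of a system, acts on it, and collects rewards. In a partially observable Markov decision process (POMDP), the agent receives only a random signal of the state. A memoryless policy assigns a distribution over actions to each signal. Its value function lists the expected discounted reward from each initial state.

Policy optimization maximizes a linear function over the set $\mathcal V$ of all value functions, so the shape of this set is a basic feature of the problem. For MDPs it is a finite union of polytopes (Dadashi et al., 2019). Under partial observability its boundary is curved.

Anderson and Montúfar (2026, Theorem 4.4) gave an explicit quantifier-free description of $\mathcal V$. It is a union over the bases of a linear system, with polynomials of degree up to $2n$. For $n$ states, $k$ observations and $m$ actions, this union always has at least $m^k/2^n$ nonempty pieces (Remark 2.1). In this work we ask how much of that complexity belongs to the set itself, and answer with matching upper and lower bounds for each fixed $m$.

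### 1.1. Contributions

Write $d=n-1$. We prove the following.

- Every value function set has a determinantal description with polynomials of degree at most $n$. For $k\ge d$, it uses at most $(200km^2/d)^{2d}$ sign conditions. No genericity or rank assumption is needed (Theorem 3.2).

- For $m\ge3$ and $k\ge2d$, an open set of POMDPs has at least $(km/(12d))^{2d}$ distinct irreducible boundary polynomials of degree exactly $n$. Each of them divides a polynomial in every description (Theorem 4.4).

- For $m=2$ and fixed $n$, $O(k^d)$ sign conditions suffice. For generic data with $k\ge n$, we identify all the boundary polynomials. There are exactly $2\binom kd$ of them (Theorem 4.5).

For fixed $m\ge3$ and $k\ge2d$, the worst-case total degree of an optimal description is therefore
$$n\cdot\Theta(k/n)^{2n-2},$$
with constants independent of both $n$ and $k$ (Corollary 4.6). We do not determine the optimal dependence on $m$.

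### 1.2. Related Works

For MDPs, Dadashi et al. (2019) established the polyhedral structure of $\mathcal V$. Wu and De Loera (2022) located its boundary in the hyperplane arrangement of the associated linear program. For POMDPs, Müller and Montúfar (2022) deduced semi-algebraicity from a rational parametrization. They described state-action frequencies by clearing denominators in the inequalities of the effective policy polytope, a device we reuse for two actions.

The closest work is Anderson and Montúfar (2026). From it we take the view of the Bellman equation as a linear system in the policy, and the use of Cramer's rule on basic solutions. That paper also discusses zonotope inequalities and computes a two-state example. It gives no lower bounds on descriptions.

For linear systems with $K\ge n$ interval parameters, Popova and Krämer (2008) cover the boundary of the solution set by the images of all $\binom K{n-1}2^{K-n+1}$ faces of dimension $n-1$ of the parameter box; see also Popova (2021). Hladík (2012) characterizes such solution sets through separating vectors. We combine these viewpoints to count the faces that actually reach the boundary.

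Counting optimal solutions through an arrangement in parameter space is a standard method for Minkowski sums (Gritzmann and Sturmfels, 1993) and in parametric optimization (Nemesch et al., 2025). We use it together with lexicographic perturbation (Dantzig et al., 1955). The new ingredients are a reduction to $2n-2$ parameters and a construction showing that none of them can be saved.

## 2. Preliminaries

### 2.1. Markov Decision Processes

Let $\mathcal S=\{0,\dots,d\}$ be the states, with $n=d+1\ge2$. Let $\mathcal A=\{0,\dots,m-1\}$ be the actions, with $m\ge2$, and let $\mathcal O$ be a set of $k$ observations. Fix any discount factor $\gamma\in(0,1)$.

A POMDP consists of a transition kernel $\alpha(s'|s,a)$, an observation kernel $\beta(o|s)$ and rewards $r(s,a)$. These data form a convex set $\mathcal M$. Its affine hull $\widehat{\mathcal M}$ is obtained by dropping nonnegativity of the kernels. A property is *generic* if it holds on $\mathcal M$ outside the zero set of a nonzero polynomial on $\widehat{\mathcal M}$.

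Put $\beta_o=(\beta(o|s))_s\in\mathbb R^n$, and let $\odot$ denote the entrywise product. For $x\in\mathbb R^n$ and a policy $\pi\in\Delta_{\mathcal A}^{\mathcal O}$, define
$$Q_a(x)_s=r(s,a)+\gamma\sum_{s'}\alpha(s'|s,a)x_{s'},\qquad u_{o,a}(x)=\beta_o\odot Q_a(x),$$
$$T_\pi(x)=\sum_{o,a}\pi(a|o)\,u_{o,a}(x)=r^\pi+\gamma P^\pi x .$$
Here $P^\pi$ is the stochastic state transition matrix, which is affine in $\pi$. The value function $V^\pi$ is the unique fixed point of $T_\pi$. We study the compact set $\mathcal V=\{V^\pi:\pi\in\Delta_{\mathcal A}^{\mathcal O}\}$.

### 2.2. Faces of the Policy Polytope

A face $F$ of $\Delta_{\mathcal A}^{\mathcal O}$ is given by nonempty sets $A_o\subseteq\mathcal A$ of allowed actions. Its dimension is $\sum_o(|A_o|-1)$. Put $a_o=\min A_o$, and use the probabilities $\pi(a|o)$ with $a\in A_o\setminus\{a_o\}$ as coordinates $p$ on $F$.

Let $D_F(x)$ be the matrix with the corresponding columns $u_{o,a}(x)-u_{o,a_o}(x)$, and let $w_F(x)=x-\sum_o u_{o,a_o}(x)$. All their entries are affine in $x$, and
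$$T_\pi(x)-x=D_F(x)\,p-w_F(x)\qquad(\pi\in F).\tag{1}$$
If $\dim F=d$, the *face polynomial*
$$f_F(x)=\det[\,D_F(x)\mid w_F(x)\,]$$
has degree at most $n$. By (1), it vanishes at $V^\pi$ for all $\pi\in F$. We call a $d$-dimensional face *cubical* if $|A_o|\le2$ for all $o$.

### 2.3. Descriptions of Semi-Algebraic Sets

A *description* of $\mathcal V$ is a Boolean combination of sign conditions on nonzero real polynomials in $x$ that holds exactly on $\mathcal V$. Its *length* is the number of sign conditions, counted with repetition. Its *total degree* is the sum of the degrees of its distinct polynomials.

**Remark 2.1.** The pieces in Anderson and Montúfar (2026, Theorem 4.4) correspond to feasible bases of the system
$$T_\pi(x)=x,\qquad \sum_a\pi(a|o)=1,\qquad \pi\ge0.$$
Each deterministic policy $\pi$ is a basic solution at $x=V^\pi$. A basis has at most $n+k$ columns, so it contains the supports of at most $2^n$ deterministic policies. Hence at least $m^k/2^n$ pieces are nonempty.

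We use two classical results.

**Theorem 2.2** (Warren, 1968; Pollack and Roy, 1993; as in Matoušek, 2002, Theorem 6.2.1). *If $N\ge\ell\ge2$, then $N$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(50DN/\ell)^\ell$ sign vectors in $\{-,0,+\}^N$.*

**Theorem 2.3** (Goldman and Tucker, 1956). *A linear program with a finite optimum has a pair of optimal primal and dual solutions in which each nonnegative primal variable is positive exactly when its dual constraint is tight.*

## 3. A Short Description of the Feasible Value Functions

We test membership in $\mathcal V$ through the two endpoints of a line segment. We then show that few faces are needed to represent all such endpoints.

### 3.1. Reduction to Diagonal Lines

Define the possibly empty polytope
$$\Pi(x)=\{(\pi,t)\in\Delta_{\mathcal A}^{\mathcal O}\times\mathbb R:\ T_\pi(x)-x=t\mathbf 1\}.$$

**Proposition 3.1.** *A vector $x$ lies in $\mathcal V$ if and only if $\Pi(x)$ contains both a point with $t\ge0$ and a point with $t\le0$.*

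*Proof.* Membership means that $\Pi(x)$ contains a point with $t=0$, and $\Pi(x)$ is convex. ∎

The equation defining $\Pi(x)$ is equivalent to $V^\pi=x+t\mathbf 1/(1-\gamma)$. Thus each line parallel to $\mathbf 1$ meets $\mathcal V$ in a segment or not at all.

### 3.2. Determinantal Conditions for the Endpoints

Let $F$ have dimension $j\le d$, and put $B_F=[\,D_F\mid-\mathbf 1\,]$. On $F$, the equation defining $\Pi(x)$ reads
$$B_F(x)\binom pt=w_F(x).\tag{2}$$
For a set $I\subseteq\mathcal S$ of $j+1$ rows, define the following polynomials in $x$.

- $q$ is the determinant of the rows $I$ of $B_F$.
- $q_{o,a}$, for $a\in A_o\setminus\{a_o\}$, is this determinant with the column of $\pi(a|o)$ replaced by $w_F$. Replacing the column of $t$ instead gives $q_*$.
- $q_{o,a_o}=q-\sum_{a\in A_o\setminus\{a_o\}}q_{o,a}$, for each $o$ with $|A_o|\ge2$.
- $\tilde q_s$, for $s\notin I$, is the determinant of the rows $I\cup\{s\}$ of $[\,B_F\mid w_F\,]$.

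For $\sigma\in\{1,-1\}$, let $S^\sigma_{F,I}$ be the set of $x$ satisfying
$$q\ne0,\qquad \tilde q_s=0\ \ (s\notin I),\qquad \frac{q_{o,a}}q\ge0\ \ (|A_o|\ge2,\ a\in A_o),\qquad \frac{\sigma q_*}{q}\ge0.\tag{3}$$
Separating the cases $q>0$ and $q<0$ turns (3) into sign conditions on the listed polynomials.

It remains to select the faces. Fix a bijection $\iota:\mathcal O\times\mathcal A\to\{1,\dots,km\}$. For $\varepsilon\ge0$ and $x,y\in\mathbb R^n$, the *greedy face* $G_\varepsilon(x,y)$ has action sets
$$A_o=\operatorname*{argmax}_{a\in\mathcal A}\ \bigl(\varepsilon^{\iota(o,a)}+y^\top u_{o,a}(x)\bigr).$$
Let $\mathcal F^\sigma$ consist of the faces $F$ of dimension at most $d$ with the following property: for every sufficiently small $\varepsilon>0$, there are $x,y$ with
$$x_0=0,\qquad \mathbf 1^\top y=\sigma,\qquad F=G_\varepsilon(x,y).$$

**Theorem 3.2** (Short description). *For every POMDP,*
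$$\mathcal V=\bigcap_{\sigma=\pm1}\ \bigcup_{F\in\mathcal F^\sigma}\ \bigcup_{|I|=\dim F+1}S^\sigma_{F,I},\qquad |\mathcal F^\sigma|\le\max\Bigl\{100,\frac{25km^2}{d}\Bigr\}^{2d}.\tag{4}$$
*This description uses polynomials of degree at most $n$ and has length at most $\max\{800,\,200km^2/d\}^{2d}$.*

*Proof.* See Appendix A. ∎

The degree bound comes simply from keeping numerators and denominators separate. The next section shows that it cannot be lowered.

## 4. Optimality of the Description

### 4.1. Boundary Polynomials

A *boundary polynomial* of $\mathcal V$ is an irreducible real polynomial that vanishes on a $d$-dimensional smooth submanifold contained in $\partial\mathcal V$. We identify scalar multiples. The following standard observation turns boundary polynomials into lower bounds.

**Proposition 4.1.** *Each boundary polynomial divides a polynomial in every description of $\mathcal V$. Hence the total degree of a description is at least the sum of the degrees of the boundary polynomials.*

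*Proof.* Let $g$ be the product of the distinct polynomials in a description. Where $g\ne0$, all signs are locally constant, so $g$ vanishes on $\partial\mathcal V$. Suppose that a boundary polynomial $f$ does not divide $g$. Then $f$ and $g$ are coprime, and their common zero set has dimension at most $n-2<d$, a contradiction. Unique factorization gives both claims. ∎

Call a $d$-dimensional face $F$ *visible* if there are $\pi\in\operatorname{relint}F$ and $y\ne0$ such that
$$\operatorname{rank}D_F(V^\pi)=d\qquad\text{and}\qquad G_0(V^\pi,y)=F.\tag{5}$$

**Proposition 4.2.** *The data for which a given face $F$ is visible form an open subset of $\mathcal M$. If $F$ is visible, then $f_F$ vanishes on a $d$-dimensional smooth submanifold contained in $\partial\mathcal V$.*

**Proposition 4.3.** *Let $k\ge n$. Generically, the polynomials $f_F$ of the cubical faces are irreducible, have degree exactly $n$, and are pairwise non-proportional.*

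*Proofs.* See Appendices B.1 and B.2. ∎

### 4.2. Three or More Actions

**Theorem 4.4** (Lower bound). *Let $m\ge3$ and $k\ge2d$, and put*
$$K=\lfloor k/(2d)\rfloor,\qquad L=\lfloor (m-1)/2\rfloor,\qquad M=m-1-L.$$
*There is a nonempty open set of POMDPs with strictly positive kernels for which $\mathcal V$ has at least*
$$\bigl(KM(KL+1)\bigr)^d\ \ge\ \Bigl(\frac{km}{12d}\Bigr)^{2d}$$
*boundary polynomials of degree exactly $n$.*

*Proof.* See Appendix B.3. ∎

The construction uses frequent and rare observations. As one frequent observation passes from one action to the next, the value function moves. This movement makes all the rare observations change their greedy actions in turn. The same sequence of changes repeats for each frequent observation, which gives quadratically many faces. We then couple $d$ copies of this mechanism through one absorbing state.

### 4.3. Two Actions

Let $m=2$, and suppose that $k\ge n$ and that any $n$ of the vectors $\beta_o$ are linearly independent. For $v\ne0$ orthogonal to $d$ of them, let $F_v$ be the face with $A_o=\{0\}$, $\{0,1\}$ or $\{1\}$ according as $v^\top\beta_o$ is negative, zero or positive. This gives exactly $2\binom kd$ cubical faces.

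**Theorem 4.5** (Two actions). *Let $m=2$.*

1. *For fixed $n$, every value function set has a description of length $O(k^d)$ with polynomials of degree at most $n$.*
2. *For $k\ge n$ and generic data, the boundary polynomials are exactly the $2\binom kd$ polynomials $f_{F_v}$. Their product has degree $2n\binom kd$ and generates the ideal of polynomials vanishing on $\partial\mathcal V$.*

*Proof.* See Appendix B.4. ∎

### 4.4. Worst-Case Complexity

Let $\mathsf C(n,k,m)$ be the maximum, over POMDPs of this size, of the least total degree of a description of $\mathcal V$.

**Corollary 4.6.** *For $m\ge3$ and $k\ge2n-2$,*
$$n\Bigl(\frac{km}{12(n-1)}\Bigr)^{2n-2}\le\ \mathsf C(n,k,m)\ \le\ n\Bigl(\frac{200\,km^2}{n-1}\Bigr)^{2n-2}.$$
*For fixed $n$ and $m$, as $k\to\infty$,*
$$\mathsf C(n,k,m)=\begin{cases}\Theta(k^{\,n-1}),&m=2,\\ \Theta(k^{\,2n-2}),&m\ge3.\end{cases}$$
*In both cases, some value function sets have no description by polynomials of degree less than $n$, of any length.*

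*Proof.* The upper bounds follow from Theorems 3.2 and 4.5(1), since total degree is at most length times maximum degree. The other claims follow from Proposition 4.1 and Theorems 4.4 and 4.5(2). ∎

## 5. Implications and Examples

**Two States.** With $n=k=m=2$, Theorem 4.5 gives four conics, in agreement with the computation of Anderson and Montúfar (2026, Appendix E.4). With two states and $100$ observations, a generic two-action POMDP has exactly $200$ boundary conics. With three actions, an open set of POMDPs has at least $2550$.

**Controlled Transitions Double the Exponent.** Suppose that $\alpha$ does not depend on the action. Then $\mathcal V$ is a linear image of the Minkowski sum of the $k$ polytopes $\operatorname{conv}\{\beta_o\odot r(\cdot,a):a\in\mathcal A\}$. For fixed $n$ and $m$, it has $O(k^{n-1})$ facets (Gritzmann and Sturmfels, 1993). The exponent $2n-2$ therefore requires both a third action and control over the transitions.

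**Dependence on the Initial Distribution.** Consider maximizing $\rho^\top V^\pi$ for an initial distribution $\rho$. Put $x=V^\pi$ and $y=(I-\gamma P^\pi)^{-\top}\rho$. The derivative in the direction $\pi'-\pi$ is $y^\top(T_{\pi'}(x)-T_\pi(x))$. Hence $\pi$ is first-order stationary exactly when $\pi\in G_0(x,y)$.

Since $\mathbf 1^\top y>0$, the count in Appendix A, applied with $\varepsilon=0$, shows that only $O(k^{2d})$ such greedy faces occur over all $\rho$, for fixed $n$ and $m$. For $m\ge3$ this order is attained (Remark B.1). We do not claim that these stationary policies are local maximizers.

## 6. Conclusion

For fixed numbers of states and actions, the value function set of a POMDP has a description of size polynomial in the number of observations. The optimal exponent is $n-1$ for two actions and $2n-2$ for three or more. The optimal degree is $n$. The lower bounds hold on open sets of models and for every discount factor.

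Two limitations remain. When the number of actions also grows, our bounds place its exponent between $2n-2$ and $4n-4$. In addition, the lower bounds concern quantifier-free descriptions and not algorithms: membership of a single vector in $\mathcal V$ can be decided by linear programming.

## A. Proofs of Results in Section 3

*Proof of Theorem 3.2.* We prove the two inclusions in (4), and then count faces and sign conditions.

**Step 1: Meaning of the pieces.** Suppose that $q(x)\ne0$. By Cramer's rule, the rows $I$ of (2) have the unique solution $\pi(a|o)=q_{o,a}/q$, $t=q_*/q$. This solution satisfies a row $s\notin I$ exactly when $\tilde q_s=0$. For $|A_o|\ge2$, the remaining probability $\pi(a_o|o)$ equals $q_{o,a_o}/q$.

Thus $x\in S^\sigma_{F,I}$ if and only if $q(x)\ne0$ and $\Pi(x)$ contains a point with $\pi\in F$ and $\sigma t\ge0$. By Proposition 3.1, the right side of (4) is contained in $\mathcal V$.

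**Step 2: Choosing an endpoint.** Let $x\in\mathcal V$ and fix $\sigma$. Order the policy coordinates by $\iota$. Let $(\pi^*,t^*)$ be the vertex of $\Pi(x)$ that maximizes $(\sigma t,\pi)$ lexicographically. Then $\sigma t^*\ge0$. Let $F$ be the face with $\pi^*\in\operatorname{relint}F$.

The columns of $B_F(x)$ are linearly independent. Otherwise we could move $(\pi^*,t^*)$ in both directions along a kernel vector without leaving $\Pi(x)$. Hence $\dim F\le d$, and $q(x)\ne0$ for some $I$. By Step 1, $x\in S^\sigma_{F,I}$.

**Step 3: The chosen face is greedy.** The polytope $\Pi(x)$ has finitely many vertices. So for every sufficiently small $\varepsilon>0$, the point $(\pi^*,t^*)$ is the unique maximizer over $\Pi(x)$ of
$$\sigma t+\sum_{o,a}\varepsilon^{\iota(o,a)}\pi(a|o).$$
The dual program minimizes $\sum_o\xi_o-y^\top x$ subject to
$$\mathbf 1^\top y=\sigma,\qquad \xi_o\ge\varepsilon^{\iota(o,a)}+y^\top u_{o,a}(x)\quad\text{for all }o,a.$$
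By Theorem 2.3 and uniqueness, some dual optimum is tight exactly on the support of $\pi^*$. This says that $F=G_\varepsilon(x,y)$.

Since $u_{o,a}(x+c\mathbf 1)=u_{o,a}(x)+\gamma c\beta_o$, replacing $x$ by $x-x_0\mathbf 1$ does not change the greedy face. Therefore $F\in\mathcal F^\sigma$, which proves the equality in (4).

**Step 4: Counting faces.** The family $\mathcal F^\sigma$ is finite, so a single $\varepsilon>0$ realizes all its members as greedy faces. For this $\varepsilon$, the face $G_\varepsilon(x,y)$ is determined by the signs of the $k\binom m2$ polynomials
$$\varepsilon^{\iota(o,a)}-\varepsilon^{\iota(o,b)}+y^\top\bigl(u_{o,a}(x)-u_{o,b}(x)\bigr),\qquad o\in\mathcal O,\ a<b.$$
They have degree at most $2$ on the affine space $\{x_0=0,\ \mathbf 1^\top y=\sigma\}$, which has dimension $2d$. Pad the list to $2d$ polynomials if necessary. Theorem 2.2 then gives the bound on $|\mathcal F^\sigma|$.

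**Step 5: Counting sign conditions.** For $\dim F=j$, condition (3) involves at most $2+2j+(n-j-1)\le2n$ polynomials. Each determinant has at most $j+1$ nonconstant columns, so all degrees are at most $j+1\le n$.

Splitting by the sign of $q$ gives at most $4n$ sign conditions per piece. There are two choices of $\sigma$ and at most $2^n$ choices of $I$. The length is therefore at most $8n2^n\max_\sigma|\mathcal F^\sigma|$. Finally, $8n2^n=16(d+1)2^d\le8^{2d}$. ∎

## B. Proofs of Results in Section 4

Throughout, $\mathbf e_0,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^n$. We use the coordinates $x_0$ and $z_i=x_0-x_i$ for $1\le i\le d$.

### B.1. Proof of Proposition 4.2

Let $\pi,y$ satisfy (5), and put $x=V^\pi$. The ties defining $F$ say that $y^\top D_F(x)=0$, so $y$ spans the left kernel of $D_F(x)$.

Perturb the data slightly, and perturb $\pi$ slightly within $F$. The rank remains $d$, and the left kernel has a generator close to $y$. For this generator the ties still hold, and the strict inequalities persist by continuity. Hence visibility is an open condition, and the policies satisfying (5) for some $y\ne0$ form a relatively open set $U\subseteq F$.

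Differentiating the Bellman equation shows that $p\mapsto V^\pi$ has Jacobian $(I-\gamma P^\pi)^{-1}D_F(V^\pi)$. This has rank $d$ on $U$. So the image of $U$ contains a $d$-dimensional smooth submanifold, on which $f_F$ vanishes.

It remains to show that (5) implies $x\in\partial\mathcal V$. The set $\{(I-\gamma P^{\pi'})^\top y:\pi'\in F\}$ is compact and convex. It omits $0$, because each matrix is invertible. By separation, there is $v$ with $y^\top(I-\gamma P^{\pi'})v>0$ for all $\pi'\in F$. For any deterministic policy $\pi'$,
$$y^\top\bigl(T_{\pi'}(x+tv)-x-tv\bigr)=y^\top\bigl(T_{\pi'}(x)-x\bigr)-t\,y^\top(I-\gamma P^{\pi'})v .$$
Since $F=G_0(x,y)$ and $T_\pi(x)=x$, the first term on the right is zero if $\pi'\in F$ and negative otherwise.

For all small $t>0$, the expression is thus negative for every deterministic policy. By convexity it is negative for every policy. Hence $x+tv\notin\mathcal V$, and $x\in\partial\mathcal V$. ∎

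### B.2. Proof of Proposition 4.3

Let $F$ be cubical. Write $A_{o_i}=\{a_i,b_i\}$, with $a_i<b_i$, for its $d$ action sets of size two.

**Irreducibility and degree.** The coefficients of $f_F$ are polynomials on $\widehat{\mathcal M}$. Among polynomials of degree at most $n$, those of smaller degree or reducible over $\mathbb C$ form a Zariski closed set. Indeed, their degree-$n$ homogenizations are exactly the products of two forms of positive degree, including zero. It therefore suffices to find one point of $\widehat{\mathcal M}$ at which $f_F$ has degree $n$ and is irreducible over $\mathbb C$.

Set $\beta_{o_i}=\mathbf e_i-\mathbf e_0$. Since $k>d$, we can use another column to make the rows of $\beta$ sum to one. Then $\det[\beta_{o_1}|\cdots|\beta_{o_d}|v]=\pm\sum_s v_s$ for all $v$.

On $\widehat{\mathcal M}$, the functions $Q_a(x)_s-\gamma x_0$ can be prescribed as arbitrary affine functions of $z$. Put
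$$\delta_0=1+z_1+\dots+z_d,\qquad \delta_i=z_i\quad(1\le i\le d).$$
Take $Q_a=Q_0+a\delta$, and choose $Q_0$ so that $w_F=(1-\gamma)x_0\mathbf 1+\delta_0\mathbf e_0$. The columns of $D_F$ are $(b_i-a_i)\,\beta_{o_i}\odot\delta$. Factoring $\delta_s$ out of row $s$ shows that $f_F$ is a nonzero multiple of
$$(1-\gamma)\,x_0\sum_{s}\prod_{s'\ne s}\delta_{s'}+\prod_s\delta_s .$$

This polynomial has degree $n$ and is linear in $x_0$. The $\delta_s$ are pairwise non-proportional, and each divides all terms of the sum except one. The two coefficients with respect to $x_0$ are therefore coprime in $\mathbb C[z]$, so the polynomial is irreducible.

**Distinctness.** Let $F'\ne F$ be cubical, and choose a vertex $\pi'$ of $F'$ outside $F$. At some observation $o^*$ it plays an action $a^*\notin A_{o^*}$. We always have $f_{F'}(V^{\pi'})=0$. It suffices to show that the rational function $f_F(V^{\pi'})$ of the data is not identically zero.

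Take transitions that do not depend on the action. Let state $i\ge1$ always emit $o_i$, with reward $1$ for action $b_i$. Let state $0$ always emit $o^*$, with reward $1$ for action $a^*$. Set all other rewards to zero.

Then $D_F=[\mathbf e_1|\cdots|\mathbf e_d]$. This holds even if $o^*=o_i$, because $a^*\notin A_{o^*}$. Moreover,
$$w_F(V^{\pi'})_0=r(0,a^*)-r(0,a_{o^*})=1.$$
Hence $f_F(V^{\pi'})=\pm1$. Since there are finitely many faces, all the required properties hold together generically. ∎

### B.3. Proof of Theorem 4.4

Steps 1–3 build one block with $KM(KL+1)$ greedy edges. Steps 4 and 5 combine $d$ blocks into a POMDP. Step 6 perturbs it.

**Step 1: One block.** Let $\kappa>0$ be small. Constants in $O(\cdot)$ may depend on $K,L,M$. A block has $K$ rare and $K$ frequent observations. Each has a weight $\omega_o$ and a parameter $\theta_o$:

| Observation | $\omega_o$ | $\theta_o$ |
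|---|---|---|
| rare $l=1,\dots,K$ | $\kappa/K$ | $1-\kappa^2l$ |
| frequent $j=1,\dots,K$ | $(1-\kappa)/K$ | $2-\kappa(2j-1)/K$ |

The weights sum to one. For a scalar $z$, define
$$c_e(z)=1+\kappa^2(e-1)K\quad(1\le e\le L),$$
$$c_{L+b}(z)=2+\kappa\bigl(L+2(b-1)-z\bigr)\quad(1\le b\le M),$$
$$g_a(z)=\kappa Mz+\sum_{e=1}^a c_e(z)\quad(a\in\mathcal A).$$
Each $g_a$ is affine, with slope $g_a'\in[0,\kappa M]$. For bounded $z$ and small $\kappa$, we have $0<c_1(z)<\dots<c_{m-1}(z)$.

For $\lambda>0$, consider at each observation the problem
$$\max_{a\in\mathcal A}\ \bigl(\lambda\theta_oa-g_a(z)\bigr).\tag{6}$$
The increments $\lambda\theta_o-c_e(z)$ strictly decrease in $e$. Call $c_e(z)/\theta_o$ the *price* of the pair $(o,e)$. The least maximizer of (6) is the number of $e$ with price below $\lambda$. The next action is also a maximizer exactly when one price equals $\lambda$, and there are no other maximizers.

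For bounded $z$, the prices are as follows:

| Pair | Price | Index |
|---|---|---|
| frequent $j$, $e\le L$ | $\frac12+O(\kappa)$ | |
| rare $l$, $e>L$ | $2+O(\kappa)$ | |
| rare $l$, $e\le L$ | $1+\kappa^2\nu'+O(\kappa^4)$ | $\nu'=(e-1)K+l$ |
| frequent $j$, $e=L+b$ | $1+\kappa(\zeta_{\mu'}-z)/\theta_o$ | $\mu'=(b-1)K+j$ |

Here $\zeta_{\mu'}=L+(2\mu'-1)/K$, and the last price is exact. The indices $\nu'$ and $\mu'$ run bijectively through $\{1,\dots,KL\}$ and $\{1,\dots,KM\}$.

**Step 2: Many greedy edges.** Fix $\mu\in\{1,\dots,KM\}$ and $\nu\in\{0,\dots,KL\}$. Let $\bar o$ be the frequent observation in the pair of index $\mu$. Set
$$\lambda=1+\kappa^2\bigl(\nu+\tfrac12\bigr),\qquad z=\zeta_\mu-\kappa\,\theta_{\bar o}\bigl(\nu+\tfrac12\bigr).\tag{7}$$

The pair of index $\mu$ has price exactly $\lambda$. For $\mu'\ne\mu$, the price minus $\lambda$ is $\kappa(\mu'-\mu)/K+O(\kappa^2)$. For a rare pair of index $\nu'$, it is $\kappa^2(\nu'-\nu-\frac12)+O(\kappa^4)$. The prices in the first two rows of the table are respectively below and above $\lambda$.

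For small $\kappa$, problem (6) thus has two consecutive maximizers at $\bar o$ and a unique maximizer at every other observation. These sets define an edge $E_{\mu,\nu}$ of the block's policy polytope. On this edge:

- the actions at the rare observations sum to $\nu$;
- all allowed actions at the frequent observations are at least $L$;
- the least allowed actions at the frequent observations sum to $KL+\mu-1$.

In particular, the $KM(KL+1)$ edges are distinct.

**Step 3: A fixed point on each edge.** Parametrize $E_{\mu,\nu}$ by the probability $p\in[0,1]$ of the larger action at $\bar o$. With $z$ fixed as in (7), define the affine function
$$\varphi(p)=\sum_{o,a}\omega_o\,\pi(a|o)\,g_a(z)-z.$$
For $a\ge L$ we have $g_a(z)=L+2(a-L)+O(\kappa)$. The rare observations have total weight $\kappa$. By Step 2,
$$\varphi(p)=L+\frac{2(\mu-1+p)}K-\zeta_\mu+O(\kappa)=\frac{2p-1}K+O(\kappa).$$
Hence $\varphi(0)<0<\varphi(1)$ for small $\kappa$. Fix $\kappa$ so small that Steps 1–3 hold for all $(\mu,\nu)$, all $\omega_o$ and $\theta_o$ are positive, and $\kappa M<\gamma$.

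**Step 4: The POMDP.** Take disjoint copies $\mathcal O_1,\dots,\mathcal O_d$ of the block. Let $W$ be the sum of $\omega_o\theta_o$ over all copies, and let $\eta>0$.

- State $0$ is absorbing. It emits $o$ with probability $\omega_o\theta_o/W$ and has reward $r(0,a)=\eta Wa$.
- State $i\ge1$ emits $o\in\mathcal O_i$ with probability $\omega_o$ and has reward $r(i,a)=-g_a(0)$. Under action $a$, it stays at $i$ with probability $g_a'/\gamma$ and otherwise moves to $0$.

Then
$$Q_a(x)_0=\gamma x_0+\eta Wa,\qquad Q_a(x)_i=\gamma x_0-g_a(z_i).\tag{8}$$

**Step 5: Every product of edges is visible.** Let $F=E_{\mu_1,\nu_1}\times\dots\times E_{\mu_d,\nu_d}$. This is a cubical face with coordinates $p\in[0,1]^d$. Take $\lambda_i,z_i,\varphi_i$ from Steps 2 and 3 for the $i$th factor. Put
$$H(p)=\sum_{o,a}\omega_o\theta_o\,\pi(a|o)\,a,$$
which is affine in $p$. By (8), the Bellman equation at the vector with coordinates $(x_0,z_1,\dots,z_d)$ is equivalent to
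$$(1-\gamma)x_0=\eta H(p),\qquad \varphi_i(p_i)=-\eta H(p)\quad(1\le i\le d).$$

The last $d$ equations form a linear system in $p$. At $\eta=0$ it is diagonal and nonsingular, with solution in $(0,1)^d$ by Step 3. It therefore has a solution in $(0,1)^d$ for small $\eta>0$. One $\eta$ works for all the finitely many faces. The first equation then determines $x_0$. We obtain $\pi\in\operatorname{relint}F$ whose value function $x$ has exactly the prescribed coordinates $z_i$.

Set $y=(1/\eta,1/\lambda_1,\dots,1/\lambda_d)$. For $o\in\mathcal O_i$, equation (8) gives
$$y^\top u_{o,a}(x)=\frac{\omega_o}{\lambda_i}\bigl(\lambda_i\theta_oa-g_a(z_i)\bigr)+\text{a term independent of }a.$$
By Step 2, $G_0(x,y)=F$. Rows $1,\dots,d$ of $D_F(x)$ form a diagonal matrix with nonzero entries of the form $-\omega_oc_e(z_i)$. So $D_F(x)$ has rank $d$, and $F$ is visible.

**Step 6: Perturbation.** The model has $2dK\le k$ observations. To reach exactly $k$, split one rare column of $\beta$ into positive multiples that sum to it. Rare observations have unique maximizers in (6), so we still have $(KM(KL+1))^d$ visible cubical faces.

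By Proposition 4.2, they remain visible in a neighborhood of these data in $\mathcal M$. Since $k\ge2d\ge n$, this neighborhood contains a nonempty open set on which the kernels are strictly positive and the conclusion of Proposition 4.3 holds. On that set, the face polynomials are distinct boundary polynomials of degree $n$.

Finally, $K\ge k/(4d)$, and $LM=\lfloor(m-1)^2/4\rfloor\ge m^2/9$ for $m\ge3$. Hence $KM(KL+1)\ge(km/(12d))^2$. ∎

**Remark B.1.** In Step 5, let $\rho=(I-\gamma P^\pi)^\top y$. Then $\rho_i=(1-\gamma P^\pi(i|i))/\lambda_i>0$ for $i\ge1$, and $\rho_0\ge(1-\gamma)/\eta-\gamma\sum_i1/\lambda_i$, which is positive for small $\eta$. After normalization, $\rho$ is an initial distribution for which $\pi$ is first-order stationary with greedy face $F$.

### B.4. Proof of Theorem 4.5

Put $\delta(x)=Q_1(x)-Q_0(x)$ and $h(x)=x-Q_0(x)$. Let $Z=\sum_o[0,\beta_o]$ be the zonotope of vectors $\tau=\sum_o\pi(1|o)\beta_o$. The Bellman equation becomes
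$$\delta(x)\odot\tau=h(x).\tag{9}$$

**Part 1.** Distinguish the $2^n$ possibilities for $J=\{s:\delta_s(x)\ne0\}$. By (9), $x\in\mathcal V$ if and only if $h_s(x)=0$ for $s\notin J$ and $(h_s(x)/\delta_s(x))_{s\in J}$ lies in the coordinate projection $Z_J$ of $Z$.

A zonotope of dimension $j\ge1$ with $k$ generators has at most $2\binom k{j-1}$ facets, since each facet direction is spanned by $j-1$ generators. So $Z_J$ is defined by at most $n$ linear equations and $O(k^d)$ linear inequalities. Multiply these by $\prod_{s\in J}\delta_s(x)$, and distinguish the two signs of this product. This gives $O(k^d)$ sign conditions of degree at most $n$.

**Part 2.** In addition to the conclusion of Proposition 4.3, we impose two generic conditions.

- Any $n$ columns of $\beta$ are linearly independent. For an example, normalize the rows of a positive Vandermonde matrix.
- At the barycenter $\pi$ of every cubical face, all entries of $\delta(V^\pi)$ are nonzero. These entries are rational functions of the data. They are nonzero when transitions do not depend on the action and $r(s,1)\ne r(s,0)$.

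Let $\pi$ be the barycenter of $F_v$, let $x=V^\pi$, and put $y_s=v_s/\delta_s(x)$. Then $y^\top(u_{o,1}(x)-u_{o,0}(x))=v^\top\beta_o$, so $G_0(x,y)=F_v$. The $d$ columns $\delta(x)\odot\beta_o$ of $D_{F_v}(x)$ are independent. Thus $F_v$ is visible. By Propositions 4.2 and 4.3, the $f_{F_v}$ are $2\binom kd$ distinct boundary polynomials of degree $n$.

Conversely, let $x\in\partial\mathcal V\subseteq\mathcal V$. Suppose first that $\delta_s(x)=0$ for some $s$. Then $h_s(x)=0$ by (9). Row $s$ of every matrix $[D_{F_v}(x)\mid w_{F_v}(x)]$ is then zero, so every $f_{F_v}$ vanishes at $x$.

Otherwise, near $x$ the set $\mathcal V$ is the preimage of $Z$ under the continuous map $h/\delta$, with division taken entrywise. Hence $h(x)/\delta(x)$ lies on a facet of $Z$. That facet is the image of $F_v$, where $v$ is its outer normal. So $x=V^\pi$ for some $\pi\in F_v$, and $f_{F_v}(x)=0$.

The product of the $f_{F_v}$ therefore vanishes on $\partial\mathcal V$. By the argument of Proposition 4.1, each boundary polynomial divides every polynomial that vanishes on $\partial\mathcal V$. Thus there are no other boundary polynomials, and the product generates the vanishing ideal. ∎
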